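# A Short Convergence Proof for the Extended Dai–Yuan Method, and a Counterexample When Its Gradient Memory Is Active

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esmaeili, Rostami and Kimiaei stated that their spectral conjugate gradient algorithm satisfies $\liminf\|g_k\|=0$ when the initial level set is bounded and the gradient is Lipschitz continuous. We give a short, self-contained proof of this theorem for the algorithm as printed, in which the counter for stored gradient norms stays at zero. The proof needs one elementary lemma and allows any bounded memory in the Armijo line search. Of the level-set assumption it uses only that the objective is bounded below. If the counter is instead allowed to increase, as the description of the method suggests, the theorem is false: we construct a smooth counterexample in the plane. Changing one denominator restores convergence for every gradient memory, with the same proof.

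*2020 Mathematics Subject Classification.* 90C30, 65K05.

*Keywords.* Unconstrained optimization, spectral conjugate gradient method, nonmonotone line search, global convergence, counterexample.

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is continuously differentiable and has a finite lower bound.

**Notation.** The norm is Euclidean and $g:=\nabla f$. Along a sequence of iterates, $f_k:=f(x_k)$, $g_k:=g(x_k)$ and $y_{k-1}:=g_k-g_{k-1}$.

A spectral conjugate gradient method [2] for (1) has the form
$$x_{k+1}:=x_k+\alpha_kd_k,\qquad d_0:=-g_0,\qquad d_k:=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge1).\tag{2}$$
Two classical choices of $\beta_k$ are
$$\beta_k^{FR}:=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\quad\text{Fletcher–Reeves (FR) [8]},\qquad 
\beta_k^{DY}:=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}\quad\text{Dai–Yuan (DY) [5]}.$$
Their convergence proofs bound the growth of $\|d_k\|$ relative to a weight. Dai and Yuan [5] use the weight $-g_k^Td_k$. Zhang, Zhou and Li [14] use $\|g_k\|^2$ for a spectral FR method with an Armijo-type search. Lucambio Pérez and Prudente [11, Theorem 4.3] allow general weights, for $\theta_k=1$ and Wolfe steps in vector optimization.

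Esmaeili, Rostami and Kimiaei [6] switch between an extended DY direction and the direction of [14], and take nonmonotone Armijo steps [1, 9]. Their main result [6, Theorem 3.6] is $\liminf\|g_k\|=0$. The only earlier argument for it that we know is theirs. It rests on five lemmas, one of them imported from [1], and it has a gap. Its Case (ii) needs $|g_{k-1}^Td_{k-1}|\le\|g_{k-1}\|^2$, which can fail after a DY-type iteration.

**Content.** We take as weight the *smaller of the two classical weights*. One recursion then covers both branches, and no Zoutendijk condition or limit theorem for nonmonotone searches is needed. This proves [6, Theorem 3.6] for Algorithm 1 of [6] as printed, where the gradient memory is zero. We also show that the theorem fails when that memory is active, so this restriction cannot be dropped.

The new ingredients are the choice of weight and the counterexample. The weighted recursion comes from [5, 14], the splitting of $d_k$ along and across $g_k$ appears in [3], and our treatment of nonmonotone steps is a variant of the block argument in [4]. The counterexample follows the pattern of iterates approaching a polygon, due to Powell [13] and developed by Mascarenhas [12].

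Section 2 states the method and Section 3 contains the convergence proof. Section 4, which is independent of that proof, gives the counterexample. Section 5 concludes.

## 2. The spectral conjugate gradient method

Fix $\eta,\sigma,\gamma\in(0,1)$ and integers $N_1,N_2\ge0$. Given counters $0\le n_l(k)\le\min\{k,N_l\}$ for $l=1,2$, and numbers $\nu_k\in[0,1]$, put
$$G_k:=\max_{0\le j\le n_1(k)}\|g_{k-j}\|^2,\qquad \Gamma_k:=\eta G_k+(1-\eta)\|g_k\|^2,$$
$$R_k:=\nu_k\max_{0\le j\le n_2(k)}f_{k-j}+(1-\nu_k)f_k .$$
The indices $k\ge1$ are divided into $\mathcal I_1:=\{k: g_k^Td_{k-1}>0\}$ and $\mathcal I_2:=\{k: g_k^Td_{k-1}\le0\}$.

**Algorithm 1** ([6]). Starting from $x_0$, run (2) with
$$\theta_k:=(1+\eta)\frac{G_k}{\|g_k\|^2},\qquad \beta_k:=\frac{\Gamma_k}{d_{k-1}^Ty_{k-1}}\qquad(k\in\mathcal I_1),\tag{3}$$
$$\theta_k:=1+\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k:=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\qquad(k\in\mathcal I_2).\tag{4}$$
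The step $\alpha_k$ is the first $\alpha$ among $1,\sigma,\sigma^2,\dots$ such that
$$f(x_k+\alpha d_k)\le R_k+\gamma\alpha g_k^Td_k.\tag{5}$$

As usual, we disregard the stopping tests and assume $g_k\neq0$ for all $k$. The restriction $\gamma<1$ is implicit in [6]. It is used in Lemma 3.4 there, and for $\gamma\ge1$ the first line search does not terminate when $f(x)=x^2/2$.

The gradient counter $n_1$ can be read in two ways.

- **As printed.** Lines 2 and 12 of Algorithm 1 in [6] set $n_1(0)=0$ and $n_1(k+1)=\min\{n_1(k),N_1\}$. Hence $n_1\equiv0$ and $G_k=\Gamma_k=\|g_k\|^2$.
- **With active memory.** The text of [6] permits the counter to increase, and its motivation suggests that $\min\{n_1(k)+1,N_1\}$ was intended, with $N_1\ge1$. Then $n_1(k)\ge1$ for every $k\in\mathcal I_1$.

The same ambiguity for $n_2$ is harmless, because all our results allow any choice of $n_2(k)$ and $\nu_k$.

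## 3. Convergence theory

The hypotheses of [6] are as follows.

**(H1)** The level set $\{x: f(x)\le f(x_0)\}$ is bounded.

**(H2)** There is $L>0$ with $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

We will need only (H2) and the lower bound on $f$, which (H1) also implies. Define
$$a_k:=-g_k^Td_k,\qquad m_k:=\min\{a_k,\|g_k\|^2\}.$$

**Lemma 3.1.** *For Algorithm 1 as printed ($n_1\equiv0$),*
$$a_k\ge\eta\|g_k\|^2,\qquad m_k\le a_k\le2m_k,\qquad 0\le\beta_km_{k-1}\le m_k,\tag{6}$$
*where the last relation is for $k\ge1$.*

*Proof.* We have $a_0=m_0=\|g_0\|^2$. Let $k\ge1$ and assume inductively that $a_{k-1}>0$.

If $k\in\mathcal I_2$, then (4) gives $a_k=\|g_k\|^2=m_k$ and $0\le\beta_km_{k-1}\le\beta_k\|g_{k-1}\|^2=m_k$.

If $k\in\mathcal I_1$, then $d_{k-1}^Ty_{k-1}=a_{k-1}+g_k^Td_{k-1}>a_{k-1}$, so $t:=a_{k-1}/d_{k-1}^Ty_{k-1}$ lies in $(0,1)$. By (3),
$$a_k=(1+\eta)\|g_k\|^2-(1-t)\|g_k\|^2=(\eta+t)\|g_k\|^2,\qquad 0\le\beta_km_{k-1}\le\beta_ka_{k-1}=t\|g_k\|^2\le m_k.$$
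Since $\eta<\eta+t<2$, all of (6) follows. □

**Theorem 3.2.** *Let $f$ be bounded below and satisfy (H2). Then Algorithm 1 as printed ($n_1\equiv0$), with any $n_2(k)$ and $\nu_k$ as in Section 2, is well defined and*
$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* By (H2), $f(x_k+\alpha d_k)\le f_k-\alpha a_k+\frac L2\alpha^2\|d_k\|^2$. As $R_k\ge f_k$, the test (5) holds for $0<\alpha\le2(1-\gamma)a_k/(L\|d_k\|^2)$. So backtracking terminates, and
$$\alpha_k\ge\min\Big\{1,\ \frac{2\sigma(1-\gamma)a_k}{L\|d_k\|^2}\Big\}.\tag{7}$$

Suppose that $\|g_k\|\ge\zeta>0$ for all $k$. The component of $d_k$ along $g_k$ has length $a_k/\|g_k\|$. Its component orthogonal to $g_k$ is that of $\beta_kd_{k-1}$, or zero if $k=0$. Pythagoras' theorem and (6) give
$$\frac{\|d_k\|^2}{m_k^2}\le\frac{a_k^2}{m_k^2\|g_k\|^2}+\frac{\beta_k^2\|d_{k-1}\|^2}{m_k^2}\le\frac4{\zeta^2}+\frac{\|d_{k-1}\|^2}{m_{k-1}^2},$$
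with the terms in $d_{k-1}$ absent for $k=0$. Hence $\|d_k\|^2/a_k^2\le\|d_k\|^2/m_k^2\le4(k+1)/\zeta^2$. Together with (7) and $a_k\ge\eta\zeta^2$, this yields
$$\gamma\alpha_ka_k\ge\frac{\delta}{k+1},\qquad \delta:=\gamma\zeta^2\min\Big\{\eta,\frac{\sigma(1-\gamma)}{2L}\Big\}.$$

Let $M:=N_2+1$. By (5), every $k\ge1$ now has a predecessor $j\ge0$ with $k-M\le j<k$ and $f_k\le f_j-\delta/k$. Following predecessors back from $k$ gives indices $0=k_0<k_1<\dots<k_r=k$ with $k_l\le lM$. In particular $r\ge k/M$, and
$$f_k\le f_0-\frac\delta M\Big(1+\frac12+\dots+\frac1r\Big)\longrightarrow-\infty\qquad(k\to\infty).$$
This contradicts the lower bound on $f$. □

This proves [6, Theorem 3.6] for the printed algorithm.

The proof used only (2), (5) and (6), so it also gives a way to keep the gradient memory. It suffices to use the conjugate descent denominator [7] in the second branch. A related spectral combination of the conjugate descent and DY methods is studied in [10].

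**Corollary 3.3.** *Replace $\|g_{k-1}\|^2$ by $a_{k-1}$ in both formulas of (4). If $f$ is bounded below and satisfies (H2), the modified algorithm is well defined and $\liminf\|g_k\|=0$ for every choice of $n_1(k)$, $n_2(k)$ and $\nu_k$ as in Section 2.*

*Proof.* Argue inductively as in Lemma 3.1. For $k\in\mathcal I_2$ we get $a_k=\|g_k\|^2=\beta_ka_{k-1}$. For $k\in\mathcal I_1$ we get $\beta_ka_{k-1}=t\Gamma_k$ and, because $\Gamma_k\le G_k$,
$$a_k=(1+\eta)G_k-(1-t)\Gamma_k\ge\eta G_k+t\Gamma_k.$$
Thus (6) holds with the weight $m_k:=a_k$, and the proof of Theorem 3.2 applies. □

## 4. A counterexample with active gradient memory

We return to the unmodified formulas (3) and (4). In the example, the iterates circle a hexagon while the memory in $\Gamma_k$ makes $\|d_k\|$ grow geometrically.

Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle u,v\rangle:=\operatorname{Re}(\bar uv)$, and put $\omega:=e^{\mathrm i\pi/3}$. For small $c>0$ define
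$$B:=\frac{\eta+(1-\eta)c^2}{1+c},\qquad b:=\frac{1+\eta}{c}-B,\qquad \lambda:=\frac{B}{2c^2},\qquad A:=\frac{\sqrt3\,b}{B-2c^2}.$$
Let $\tau$ be the largest integer power of $\sigma$ with $\tau b\le(1-\gamma)/2$, and set
$$E:=(1+\tau B)A+\mathrm i(1-\tau b),\qquad z:=\frac{E}{1-\omega/\lambda},\qquad h:=\operatorname{Im}z.$$

**Lemma 4.1.** *There is $c\in(0,1)$ for which $b,A>0$, the numbers $1/\lambda$ and $\tau$ are positive integer powers of $\sigma$, and*
$$0<h<1,\qquad \sigma(1+\tau B)<1,\qquad h-c(1-h)\ge\gamma,\qquad c(1-h)-h/\lambda\ge\gamma c\tau b.\tag{8}$$

*Proof.* As $c\to0$, we have $B\to\eta$, $b\sim(1+\eta)/c$ and $\lambda\sim\eta/(2c^2)$. Hence $b,A>0$ for small $c$, $\tau=O(c)$ and $E=O(1/c)$. Therefore $z-E=E\omega/(\lambda-\omega)=O(c)$, and
$$h=1-\tau b+O(c),\qquad \sigma(1-\gamma)/2<\tau b\le(1-\gamma)/2.$$
The first two relations in (8) follow for small $c$. The left side of the third is at least $(1+\gamma)/2+O(c)$, and the left side of the fourth is $c(\tau b+O(c))$. So these hold for small $c$ as well. Finally, $\lambda$ is continuous in $c$ and tends to infinity, so $1/\lambda$ is a positive integer power of $\sigma$ for arbitrarily small values of $c$. □

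**Theorem 4.2.** *Let $\eta,\sigma,\gamma\in(0,1)$. There are a bounded $C^\infty$ function on $\mathbb R^2$ and a starting point, satisfying (H1) and (H2), with the following property. If $n_1(k)\ge1$ for all $k\in\mathcal I_1$, then Algorithm 1 gives $\liminf\|g_k\|>0$, whatever the choice of $n_2(k)$ and $\nu_k$.*

*Proof.* Fix $c$ as in Lemma 4.1. We number the iterates from $-1$, so that $x_{-1}$ is the starting point.

*Step 1: the intended run.* Let $C$ be a large real number, and put
$$A_j:=C\lambda^j-A,\qquad p:=\frac{C(1+\tau B)}{\omega-1}.$$
We require $A_0>1$ and $\sqrt3BA_0>b$. The sequence $A_j$ increases and satisfies
$$A_{j+1}=\frac{BA_j+\sqrt3\,b}{2c^2}.\tag{9}$$
For $j\ge0$ prescribe the following data.

| | $k=2j$ | $k=2j+1$ |
|---|---|---|
| $q_k$ | $p\,\omega^j$ | $(p+C)\,\omega^j$ |
| $x_k$ | $q_k+z(\omega/\lambda)^j$ | $q_k+(z-A-\mathrm i)(\omega/\lambda)^j$ |
| $g_k$ | $\mathrm i\,\omega^j$ | $-\mathrm ic\,\omega^j$ |
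| $d_k$ | $(A_j-\mathrm i)\,\omega^j$ | $(BA_j+\mathrm ib)\,\omega^j$ |
| $\alpha_k$ | $\lambda^{-j}$ | $\tau\lambda^{-j}$ |
| $f_k$ | $h\lambda^{-j}$ | $c(1-h)\lambda^{-j}$ |

The identities $p+C(1+\tau B)=p\omega$ and $z-E=z\omega/\lambda$ give $x_{k+1}=x_k+\alpha_kd_k$. Also $f_k=\langle g_k,x_k-q_k\rangle$. Since $a_{2j}=1$ and $a_{2j+1}=cb$, the last two inequalities of (8) say that
$$f_{k+1}\le f_k-\gamma\alpha_ka_k.\tag{10}$$
For the start, prescribe
$$x_{-1}:=x_0-1/A_0,\qquad g_{-1}:=-1/A_0,\qquad d_{-1}:=1/A_0,\qquad \alpha_{-1}:=1,\qquad f_{-1}:=h+1.$$
Then (10) also holds for $k=-1$.

*Step 2: the directions obey (3) and (4).* For $k\in\mathcal I_2$, formula (4) reads $d_k=-g_k+\beta_kP_kd_{k-1}$, where $P_k$ projects orthogonally onto $g_k^\perp$. As $\langle g_0,d_{-1}\rangle=0$, we have $0\in\mathcal I_2$ and $d_0=-\mathrm i+A_0$.

Next, $\langle g_{2j+1},d_{2j}\rangle=c>0$, so $2j+1\in\mathcal I_1$. All gradients have norm at most $1$, and the memory contains $g_{2j}$, so $G_{2j+1}=1$. Since $\langle d_{2j},y_{2j}\rangle=1+c$, formula (3) gives $\beta_{2j+1}=B$ and $\theta_{2j+1}=(1+\eta)/c^2$. These produce the tabulated $d_{2j+1}$.

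Finally,
$$d_{2j+1}=\Big(\frac{BA_j+\sqrt3\,b}{2}+\mathrm i\,\frac{b-\sqrt3BA_j}{2}\Big)\omega^{j+1}.$$
Hence $\langle g_{2j+2},d_{2j+1}\rangle=(b-\sqrt3BA_j)/2<0$, so $2j+2\in\mathcal I_2$ and $\beta_{2j+2}=1/c^2$. By (9), $d_{2j+2}=(A_{j+1}-\mathrm i)\omega^{j+1}$, as required.

*Step 3: longer trial steps leave the hexagon.* The pairs $(q_k,g_k)$ have period $12$. The points $q_{2j}$ are the vertices of a regular hexagon, and $q_{2j+1}$ is interior to the side $[q_{2j},q_{2j+2}]$. This configuration scales with $C$, whereas
$$|x_k-q_k|\le K:=|z|+A+1\qquad(k\ge0)$$
with $K$ independent of $C$. For large $C$, the twelve closed discs of radius $K+2$ about $q_0,\dots,q_{11}$ are therefore disjoint.

Each $\alpha_k$ is a power of $\sigma$. For $k\ge0$, any trial point preceding $x_{k+1}$ thus has the form $x_k+s(x_{k+1}-x_k)$ with $s\ge1/\sigma$. It lies within $2sK$ of $w:=q_k+s(q_{k+1}-q_k)$.

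The point $w$ lies on the extension of a side. It passes the end vertex by $C(s-1-\tau B)$ if $k$ is even, and by $C\tau B(s-1)$ if $k$ is odd. Both amounts are at least $\rho Cs$, where
$$\rho:=\min\{1-\sigma(1+\tau B),\ \tau B(1-\sigma)\}>0.$$
The exterior angle of the hexagon is $\pi/3$, so the trial point is at distance at least $s(\frac{\sqrt3}{2}\rho C-2K)$ from the hexagon. Fix $C$ so large that $\frac{\sqrt3}{2}\rho C-2K>K+2$. Then all these trial points lie outside the twelve discs.

*Step 4: the function.* Choose a $C^\infty$ function $\chi$ equal to $1$ for $|x|\le K+1$ and to $0$ for $|x|\ge K+2$. Define
$$F(x):=2+\sum_{k=0}^{11}\chi(x-q_k)\big(\langle g_k,x-q_k\rangle-2\big).$$
Then $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$ for all $k\ge0$.

The point $x_{-1}$ is within $K+1$ of $q_0$, and $F(x_{-1})=h$. It differs from $x_0$, while $F(x_k)\le f_1<h$ for $k\ge1$. So a small disc about $x_{-1}$, contained in the disc about $q_0$, avoids all $x_k$ with $k\ge0$. Using another cutoff, alter $F$ inside this small disc to have value $f_{-1}$ and gradient $g_{-1}$ at $x_{-1}$. Call the result $f$.

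The function $f$ is $C^\infty$ and equals $2$ outside the twelve discs. It is therefore bounded and satisfies (H2). Since $f(x_{-1})=h+1<2$, it satisfies (H1) as well.

By (10) and $R_k\ge f_k$, every prescribed step passes (5). By Step 3, every longer trial step has function value $2>f_{-1}\ge R_k$ and is rejected. So Algorithm 1 generates exactly the prescribed run, and $\liminf\|g_k\|=c>0$. □

## 5. Conclusion

For the algorithm printed in [6], global convergence follows from one recursion with the weight $\min\{-g_k^Td_k,\|g_k\|^2\}$. It requires only a Lipschitz gradient and an objective bounded below. With active gradient memory, (H1) and (H2) do not ensure convergence for any $\eta,\sigma,\gamma\in(0,1)$. Replacing $\|g_{k-1}\|^2$ by $-g_{k-1}^Td_{k-1}$ in the FR branch restores convergence and retains that memory.
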